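# SPLICE: Approximating Multiple Temporal Motif Counts Below the Enumeration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal motifs are small patterns of time-ordered interactions. The algorithm odeN of Sarpe and Vandin approximates, with relative error $\varepsilon$, the counts of all $\ell$-edge temporal motifs that share a static template $H$. On a network with $m$ temporal edges, its guarantee may require $\Omega(m/\varepsilon^2)$ samples. A single sample may take time $\Omega(m^{\rho})$, where $\rho$ is the fractional edge cover number of $H$. Time $m^\rho$ is also needed, in the worst case, by any method that enumerates the static copies of $H$.

We present SPLICE, which gives the same guarantee in total time $\tilde O(m^{\rho-\gamma}/\varepsilon^2)$ for an explicit $\gamma>0$. The bound holds for every $\ell$, every network, and arbitrarily rare motifs. It covers all templates with at least three nodes, except for some non-bipartite templates with exactly one leaf. For every template, including those exceptions, we also compute all the counts exactly in deterministic time $\tilde O(m^\rho)$.

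## 1 Introduction

Many networks record when each interaction took place, and *temporal motifs* [17] are a standard way to summarize such data. A temporal motif prescribes a small directed multigraph and an order on its $\ell$ edges, and its occurrences must fit within $\delta$ time units. One static shape gives rise to many motifs, and an analyst usually needs the counts of all of them.

Sarpe and Vandin [19] formalized this task. Given a static template $H$, the goal is to approximate the count of every motif in the set $\mathcal M(H,\ell)$ of $\ell$-edge motifs with shape $H$. Each iteration of their algorithm odeN samples a static edge and processes all copies of $H$ that contain it. Their main theorem states that

$$s\ \ge\ \Big(\frac{m}{\alpha|E_H|}-1\Big)\frac{1}{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}\,\ln\frac{2|\mathcal M(H,\ell)|}{\eta}\tag{1}$$

iterations give relative error $\varepsilon$ on all counts with probability at least $1-\eta$. Here $\alpha$ is the least number of temporal edges on a static edge.

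This guarantee is expensive for two reasons. First, (1) is linear in $m$ as soon as one pair of nodes interacts only once. Second, a graph with $m$ edges can contain $\Theta(m^\rho)$ copies of $H$ [3, 6], so enumerating them is costly even if it is done only once. We address both costs. Our contributions are the following.

- We give an algorithm, SPLICE, with the guarantee of odeN and running time
$$\tilde O\Big(m^{\rho-\gamma}\,\varepsilon^{-2}\ln\frac{2|\mathcal M(H,\ell)|}{\eta}\Big)$$
(Theorem 4.7). We obtain $\gamma=1/(125\ell)$ for all templates without leaves. We obtain $\gamma=1/(125\ell^2)$ for all templates on at least three nodes that are bipartite or have at least two leaves. The samples in (1) are replaced by a number of emptiness tests that is polylogarithmic in $m$.
- For every template, we compute all counts exactly in deterministic time $\tilde O(m^{\rho})$ (Theorem 4.8).
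- We show that for every template with at least three nodes, and fixed $\varepsilon$ and $\eta$, our total time is polynomially smaller than the worst-case cost of *one* iteration of odeN. We also give sharper exponents for triangles and squares, which are used in the experiments of [19] (Section 5).

## 2 Preliminaries

We first recall the setting of [17, 19].

**Definition 2.1.** A *temporal network* $T=(V,E)$ has a set $E$ of $m$ temporal edges $(z,z',t)$, where $z\ne z'$ are nodes and $t\in\mathbb R^+$ is a timestamp. Its *static network* is the simple undirected graph obtained by forgetting directions and timestamps.

**Definition 2.2.** A *temporal motif* is a sequence $M=\langle(u_1,v_1),\dots,(u_\ell,v_\ell)\rangle$ of directed edges forming a weakly connected loopless multigraph. For $\delta>0$, a *$\delta$-instance* of $M$ is a sequence of temporal edges $(\psi(u_i),\psi(v_i),t_i)$, $i=1,\dots,\ell$, where $\psi$ is injective and $t_1<\dots<t_\ell\le t_1+\delta$. The number of $\delta$-instances is $C_M$.

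We assume that $T$ has no isolated nodes and that timestamps are distinct. Ties broken by a fixed order are handled in the same way (Appendix C).

A *template* is a connected simple graph $H=(V_H,E_H)$ with $k$ nodes. We assume $k\ge3$, since two-node motifs are counted in linear time [17]. The set $\mathcal M(H,\ell)$ contains, up to renaming of nodes, the $\ell$-edge motifs whose underlying simple graph is $H$.

**Problem 1 (counting).** Given $T$ and $\delta$, compute $C_M$ for all $M\in\mathcal M(H,\ell)$.

**Problem 2 (approximation).** Given also $\varepsilon,\eta\in(0,1)$, compute estimates $C'_M$ such that
$$\mathbb P\big[\exists M\in\mathcal M(H,\ell):\ |C'_M-C_M|>\varepsilon C_M\big]\le\eta .$$

We write $>$ where [19] has $\ge$, so that zero counts are covered. For positive counts, halving $\varepsilon$ gives the original form.

Throughout, $H$ and $\ell$ are fixed. Hidden constants depend only on them, and $\tilde O$ also hides a power of $\log m$ whose exponent depends only on them. Arithmetic on timestamps and on $O(\log m)$-bit integers has unit cost.

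**Definition 2.3.** A *cover* of $H$ is a vector $x\in\mathbb R_{\ge0}^{E_H}$ with $x(v):=\sum_{e\ni v}x_e\ge1$ for every node $v$. The least total weight of a cover is $\rho$. A *packing* is a vector $y\in\mathbb R_{\ge0}^{V_H}$ with $y_u+y_v\le1$ for every edge $uv$. We write $y(U)=\sum_{v\in U}y_v$.

By duality, the largest total weight of a packing is also $\rho$. In particular $\rho\ge k/2\ge3/2$. For every optimal cover $x$ and every packing $y$,

$$\rho-y(V_H)=\sum_{uv\in E_H}x_{uv}(1-y_u-y_v)+\sum_{v\in V_H}y_v\,(x(v)-1),\tag{2}$$

and all terms on the right are nonnegative.

**Definition 2.4.** An edge of $H$ is *active* if it has positive weight in some optimal cover. A node is *free* if all its edges are active.

Every node has an active edge. We use two classical facts [21, 22].

- **(F1)** The vertices of the cover and packing polyhedra are half-integral. Hence every active edge has weight at least $1/2$ in some optimal cover.
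- **(F2)** By strict complementarity, some optimal packing $y$ satisfies $y_u+y_v=1$ exactly on the active edges.

Our approximation bound requires two free nodes. The next lemma shows that this is a mild condition.

**Lemma 2.5.** If $H$ is bipartite, or its number of leaves is not exactly one, then $H$ has at least two free nodes.

**Example 2.6.** All trees, cycles and cliques have two free nodes. The only template with at most four nodes that does not is the *paw*, a triangle with a pendant edge. Its active edges form its perfect matching, so only its leaf is free.

## 3 Related Works

Paranjape et al. [17] count motifs exactly by enumerating the static copies of the template and scanning the temporal edges of each copy. This takes time $\Omega(m^\rho)$ in the worst case, and polynomially more for many templates (Section 5). They also give faster algorithms for stars and triangles with $\ell=3$. Pashanasangi and Seshadhri [18] count triangles with $\ell=3$ in time $O(md\log m)$, where the degeneracy $d$ can be of order $\sqrt m$. Mackey et al. [13] enumerate the instances of any motif by backtracking.

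Besides odeN, approximation algorithms sample time windows [12, 20], temporal edges [23], or temporal spanning trees [16]. The first two kinds run an exact algorithm on the sample. For the last kind, the sample size grows with the ratio between the number of tree matches and $C_M$, which is large for rare motifs.

Madathil et al. [14] and Čertík [8] study which classes of temporal patterns admit fixed-parameter homomorphism counting. Their algorithms concern patterns without parallel edges, whereas every motif with $\ell>|E_H|$ has parallel edges. We know of no earlier bound $m^{\rho-\Omega(1)}$ for Problem 2 that holds for every fixed $\ell$, even when $H$ is a triangle.

We use several existing ideas:

- The reduction from approximate counting to detection is due to Dell, Lapinskas and Meeks [10].
- Colour coding and triangle detection in sparse graphs are due to Alon, Yuster and Zwick [4, 5].
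- Listing within the bound $m^\rho$ and partitioning by degree come from the study of joins [11, 15].
- Inequalities in joins have been handled by range searching [2] and by dyadic decomposition [1].

Our main new step is Lemma 4.6. It shows that whenever enumeration is nearly as expensive as it can be, the template has parts on which all static edges carry few timestamps, and that these parts can be searched faster than by enumeration.

## 4 SPLICE

We give an overview in Section 4.1 and the algorithm in Section 4.2. Section 4.3 bounds the cost of a test, and Section 4.4 states the guarantees. The subroutines are detailed in Appendix B, and the remaining proofs are in Appendix C.

### 4.1 Overview of SPLICE

SPLICE estimates each count from a few tests, each asking whether a restricted part of the network contains an instance. We remove the duration constraint from a test, so that only a chain of inequalities remains. A given static copy can then be checked greedily in logarithmic time, however many timestamps it carries.

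Next we group nodes and static edges by their number of temporal edges. If the static copies in a choice of groups can be listed quickly, we check all of them. Otherwise the group sizes describe an almost optimal packing of $H$, and (2) forces certain edges of $H$ to carry few timestamps. We then avoid enumerating these parts of $H$ jointly, and combine them by range searching or triangle detection.

### 4.2 Algorithm Description

**From counts to tests.** A *test* on an $\ell$-uniform hypergraph takes disjoint vertex sets $X_1,\dots,X_\ell$. It reports whether some hyperedge has one vertex in each set.

**Theorem 4.1 ([10, Theorem 1.1]).** Fix $\ell$. There is a randomized algorithm that, given $\varepsilon,\eta'\in(0,1)$ and access to tests on an $\ell$-uniform hypergraph with $m$ vertices and $C$ hyperedges, returns $C'$ with $|C'-C|\le\varepsilon C$ with probability at least $1-\eta'$. It makes $O(Q)$ tests and uses $O(mQ)$ further time, where $Q=\varepsilon^{-2}\ln(2/\eta')(\log m)^{O(\ell)}$.

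We apply this to the hypergraph on $E$ whose hyperedges are the edge sets of the $\delta$-instances of $M$. An instance is determined by its edge set, so there are $C_M$ hyperedges.

**From tests to chains.** We answer tests through the following problem.

**Definition 4.2.** A *chain instance* consists of:

- disjoint sets $V_u$ of *elements*, one set for each $u\in V_H$;
- a sequence $e_1,\dots,e_\ell$ of edges of $H$ in which every edge occurs;
- for each *position* $i$, with $e_i=uv$, a set $R_i$ of at most $m$ *records* $(\{a,b\},\kappa)$, where $a\in V_u$, $b\in V_v$, and $\kappa\in\{1,\dots,2m\}$ is a *key*.

A *solution* is a map $\phi$ with $\phi(u)\in V_u$, together with keys $\kappa_1<\dots<\kappa_\ell$ such that $(\phi(e_i),\kappa_i)\in R_i$ for all $i$.

**Lemma 4.3.** Let $M\in\mathcal M(H,\ell)$. Each of the following can be built deterministically in time $\tilde O(m)$.

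(a) A list of $\ell$ chain instances, with elements labelled by nodes of $T$, such that $C_M$ is the total number of solutions whose $k$ labels are distinct.

(b) For any test, a list of $O(\log m)$ chain instances such that the test is positive if and only if one of them has a solution.

**Uniform instances.** Let $N=\ell m$, which bounds the number of records. The *load* of an element, or of a pair of elements, is the number of records that contain it. We discard elements of load zero and classify elements and pairs by $\lfloor\log_2(\text{load})\rfloor$.

Choose one class for each node and each edge of $H$, and keep only the elements and records that agree with all the choices. We call the result a *uniform instance*, and discard it if some $R_i$ is empty. There are $\tilde O(1)$ uniform instances, and every solution belongs to exactly one.

In a uniform instance, define $\nu_u,\lambda_e\in[0,1]$ as follows. The elements of $V_u$ have original load in $[N^{1-\nu_u},2N^{1-\nu_u})$, and the pairs on $e$ have load in $[N^{\lambda_e},2N^{\lambda_e})$. Then:

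- $|V_u|\le N^{\nu_u}$;
- an element of $V_u$ lies in at most $2N^{1-\nu_u-\lambda_{uv}}$ pairs on $uv$;
- $\lambda_{uv}\le1-\nu_u$, because the class of a pair is at most the class of either of its elements.

A *placement* of $U\subseteq V_H$ is a map $\phi$ on $U$, with $\phi(u)\in V_u$, that sends every edge of $H$ inside $U$ to a pair carrying a record.

**Subroutines.** Each of the following decides whether a uniform instance has a solution.

- `Scan` lists the placements of $V_H$ and checks each one.
- `Split`$(A,B)$ applies to disjoint nonempty sets $A,B\subseteq V_H$ with no edge between them. It lists the placements of $V_H\setminus A$ and of $V_H\setminus B$, and matches them by range searching.
- `Triangle`$(A)$ applies to a triangle $A$ of $H$. It lists the placements of $V_H\setminus A$ and completes each by triangle detection.

Each subroutine also depends on the node orderings used for listing. The number of choices is constant, so we run all of them in lockstep and stop when the first one finishes.

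> **Algorithm 1: SPLICE**
>
> For each $M\in\mathcal M(H,\ell)$, run the algorithm of Theorem 4.1 with $\eta'=\eta/|\mathcal M(H,\ell)|$ and output its estimate $C'_M$. Answer each of its tests as follows.
>
> 1. Build the chain instances of Lemma 4.3(b).
> 2. Divide them into uniform instances.
> 3. Decide each uniform instance by running the subroutines in lockstep.
> 4. Answer yes if and only if one of them has a solution.

### 4.3 Time Complexity

Fix a uniform instance. We sort its records in time $\tilde O(N)$, so that adjacency lists and key lists can be searched in time $O(\log N)$. The bounds below omit this preprocessing.

For an ordering $\pi$ of $V_H$, define

$$y^\pi_v=\min\Big(\{\nu_v\}\cup\{1-\nu_u-\lambda_{uv}:\ uv\in E_H,\ u\text{ precedes }v\}\Big).$$

**Lemma 4.4.** The vector $y^\pi$ is nonnegative and satisfies
$$y^\pi_u+y^\pi_v\le1-\lambda_{uv}\qquad\text{for all }uv\in E_H.\tag{3}$$
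In particular it is a packing. Every prefix $U$ of $\pi$ has $O(N^{y^\pi(U)})$ placements, and they can be listed in time $\tilde O(N^{y^\pi(U)})$.

The *gain* $g(A)$ of a set $A\subseteq V_H$ is the maximum of $y^\pi(A)$ over the orderings that have $A$ as a suffix. Since $y^\pi(V_H)\le\rho$, the placements of $V_H\setminus A$ can be listed in time $\tilde O(N^{\rho-g(A)})$. For a single node,

$$g(v)=\min\Big(\{\nu_v\}\cup\{1-\nu_u-\lambda_{uv}:uv\in E_H\}\Big).\tag{4}$$

Thus $y^\pi_v\ge g(v)$ for every $\pi$, and $g(A)\ge\sum_{v\in A}g(v)$. We write $\lambda(A)$ for the largest $\lambda_e$ over the edges $e$ that meet $A$.

**Lemma 4.5.** The subroutines are correct and run in time $\tilde O(N^c)$, with the following exponents.

| Subroutine | Exponent $c$ |
|---|---|
| `Scan` | $\min_\pi y^\pi(V_H)$ |
| `Split`$(A,B)$ | $\max\{\rho-g(B)+\ell\lambda(A),\ \rho-g(A)+\ell\lambda(B)\}$ |
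| `Triangle`$(A)$ | $\rho-g(A)+1.41\,(1+\ell\lambda(A))$ |

The next lemma shows that one of these exponents is always below $\rho$. Put

$$\gamma=\begin{cases}1/(125\,\ell)&\text{if $H$ has no leaf,}\\ 1/(125\,\ell^2)&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 4.6.** If $H$ has at least two free nodes, then on every uniform instance some subroutine has exponent at most $\rho-\gamma$.

### 4.4 Theoretical Guarantees

Combining these lemmas gives our main result.

**Theorem 4.7.** Let $H$ be a template with at least two free nodes, let $\ell\ge|E_H|$, and let $\gamma$ be as in (5). For every temporal network, every $\delta>0$ and all $\varepsilon,\eta\in(0,1)$, the estimates of SPLICE satisfy
$$\mathbb P\big[\exists M\in\mathcal M(H,\ell):\ |C'_M-C_M|>\varepsilon C_M\big]\le\eta .$$
SPLICE makes $\tilde O\big(\varepsilon^{-2}\ln(2|\mathcal M(H,\ell)|/\eta)\big)$ tests, and its total running time is
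$$\tilde O\Big(m^{\rho-\gamma}\,\varepsilon^{-2}\ln\frac{2|\mathcal M(H,\ell)|}{\eta}\Big).$$

At exponent $\rho$, we need neither the condition on $H$ nor any approximation.

**Theorem 4.8.** For every template $H$ and every $\ell\ge|E_H|$, Problem 1 can be solved deterministically in time $\tilde O(m^\rho)$.

## 5 Comparison with odeN

Our evaluation is analytical, and we report no experiments. We first bound the cost of odeN from below, under the sampling distribution for which (1) is proved.

**Proposition 5.1.** Let $uv\in E_H$ and let $y$ be a packing. There are arbitrarily large networks with $\alpha=1$ on which one iteration of odeN takes expected time $\Omega\big(m^{1+y(V_H\setminus\{u,v\})}\big)$. This exponent can always be made at least $\rho$. If $H$ has an edge that is not active, it can be made at least $\rho+1/2$.

The same bound holds for any algorithm that scans the temporal edges of every static copy, as the general algorithm of [17] does.

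A template with fewer than two free nodes has an edge that is not active. So for every template, and fixed $\varepsilon$ and $\eta$, Theorem 4.7 or Theorem 4.8 gives a total time polynomially below the worst-case cost of one iteration of odeN.

The constants in (5) are chosen to cover all templates at once. They are much better for the triangle and the square.

**Proposition 5.2.** Theorem 4.7 holds with $\gamma=0.09/(1+2.82(\ell-3))$ when $H$ is a triangle, and with $\gamma=1/(2\ell-3)$ when $H$ is a square.

The table lists the resulting exponents of $m$ for fixed $\varepsilon$ and $\eta$. The odeN columns are worst-case lower bounds, and the last column is an upper bound.

| Template | $\ell$ | $\rho$ | odeN, one iteration | odeN with $s$ from (1) | This work |
|---|---|---|---|---|---|
| triangle | 3 | 1.5 | 2 | 3 | 1.41 |
| triangle | 4 | 1.5 | 2 | 3 | 1.477 |
| triangle | 5 | 1.5 | 2 | 3 | 1.487 |
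| square | 4 | 2 | 2 | 3 | 1.8 |
| paw | any | 2 | 3 | 4 | 2 (exact counts) |

## 6 Conclusions

For every template with two free nodes, all temporal motif counts can be approximated polynomially faster than the static copies of the template can be listed in the worst case. For every template, they can be computed exactly within the listing bound, up to logarithmic factors.

These results are asymptotic. The hidden factors grow quickly with $\ell$, and `Triangle` uses fast matrix multiplication, so we make no claim about practical speed. We leave two questions open. One is whether the exponent $\rho$ can be beaten, for every $\ell$, on the templates with fewer than two free nodes, of which the paw is the smallest. The other is whether exact counting can match Theorem 4.7.

## A Notation

| Symbol | Meaning |
|---|---|
| $m$, $N$ | Number of temporal edges, and $N=\ell m$ |
| $k$, $\rho$ | Number of nodes and fractional edge cover number of $H$ |
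| $\nu_u$ | Elements of $V_u$ have load about $N^{1-\nu_u}$ |
| $\lambda_e$ | Pairs on $e$ have load about $N^{\lambda_e}$ |
| $y^\pi$ | Packing that describes the cost of listing in the order $\pi$ |
| $g(A)$ | Gain of $A$ |
| $\lambda(A)$ | Largest $\lambda_e$ on an edge that meets $A$ |

## B SPLICE's Subroutines

This appendix describes the three subroutines and proves Lemma 4.5.

### B.1 Scan

List the placements of $V_H$ by Lemma 4.4. For each placement, go through the positions in order, choosing at each one the smallest available key that exceeds the previous key.

By induction, each chosen key is at most the corresponding key of any solution with this placement. So the procedure succeeds if and only if such a solution exists. It uses $\ell$ binary searches per placement.

### B.2 Eliminating the fixed positions

The other two subroutines fix a placement of a set $Z\subset V_H$. Call a position $i$ *inner* if $e_i\subseteq Z$, and *outer* otherwise. Add two dummy outer positions $0$ and $\ell+1$, with keys $0$ and $2m+1$.

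Suppose an outer position $i\le\ell$ has key $\kappa_i$. Starting from $\kappa_i$, fill the run of inner positions directly after $i$ greedily, as in B.1. Let $\kappa_i^+$ be the last key chosen. Set $\kappa_i^+=\kappa_i$ if the run is empty, and $\kappa_i^+=2m+1$ if the greedy procedure fails.

The number $\kappa_i^+$ depends only on $i$, $\kappa_i$ and the placement of $Z$, and is found in time $O(\log N)$. By the argument of B.1, a choice of keys for the outer positions extends to an increasing sequence if and only if

$$\kappa_i^+<\kappa_{i'}\quad\text{for all consecutive outer positions }i<i'.\tag{6}$$

In particular, large loads on edges inside $Z$ cost only a logarithmic factor.

### B.3 Split

Let $Z=V_H\setminus(A\cup B)$. Every edge not inside $Z$ meets exactly one of $A$ and $B$, and we assign its positions to that set. The dummy positions are assigned to $A$.

An *$A$-item* is a placement $\phi$ of $Z\cup A$, together with a record of $R_i$ on the pair $\phi(e_i)$ for each non-dummy position $i$ assigned to $A$. Each such position offers at most $2N^{\lambda(A)}$ choices. Hence the $A$-items can be generated in time $\tilde O(N^{\rho-g(B)+\ell\lambda(A)})$. The $B$-items are defined and generated symmetrically.

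Group the items by their placement of $Z$. A solution exists if and only if some $A$-item and some $B$-item in the same group satisfy (6).

Each inequality in (6) either concerns a single item or compares a number of the $A$-item with a number of the $B$-item. Discard the items that violate an inequality of the first kind. The remaining $B$-items are points in dimension at most $\ell+1$, and each remaining $A$-item asks whether an axis-parallel box contains a point. Range trees [7, 9] answer all these queries in time linear in the number of items, up to logarithmic factors.

### B.4 Triangle

Let $Z=V_H\setminus A$. List the placements of $Z$ in time $\tilde O(N^{\rho-g(A)})$, and treat each as follows.

Call the three edges inside $A$ *sides*. Assign each non-dummy outer position $i$ to a side that contains $e_i\cap A$, and assign the dummy positions to any side. An *item* of a side is a pair on that side, together with a record for each non-dummy position assigned to the side. These records must agree with the pair and with the placement of $Z$.

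A side has at most $N$ pairs. So there are $r=O(N^{1+\ell\lambda(A)})$ items, and they can be generated in time $\tilde O(N^{1+\ell\lambda(A)})$. We seek three items, one for each side, that agree on the shared corners and satisfy (6).

Discard the items that violate an inequality within their own side. Every other inequality has the form $\xi<\zeta$, where $\xi$ and $\zeta$ come from items of different sides. It holds if and only if there is a bit at which $\xi$ has $0$, $\zeta$ has $1$, and all higher bits agree. Guess this bit for every inequality, which gives $O(\log^{\ell+1}N)$ guesses. For each guess, discard the items with a wrong value at a guessed bit.

What remains of (6) is a set of equalities between strings of higher bits, each involving two sides. Any two sides share exactly one corner. In every item, extend the name of each of its two elements by the item's strings for the equalities at that corner, in a fixed order.

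Each item is now an edge between two extended names in a tripartite graph. Three items form a triangle if and only if they agree on the corners and satisfy all the equalities. A triangle in a graph with $r$ edges can be detected deterministically in time $O(r^{1.41})$ [5]. This gives the exponent in Lemma 4.5. ∎

## C Proofs

**Proof of Lemma 2.5.** Take the packing $y$ of (F2). A leaf is free, because its only edge must be active. This settles the case of two or more leaves.

Let $u$ maximize $y_u$, and let $v$ be a neighbour of $u$. The node $v$ has an active edge $vv'$, so $y_v=1-y_{v'}\ge1-y_u$. Hence $y_u+y_v=1$ and $uv$ is active. So every maximizer is free.

If $H$ is bipartite, then $v'$ lies on the same side as $u$. The argument therefore applies to a maximizer within each side, and gives two free nodes.

Finally, suppose that $H$ has no leaf and that $u$ is the only maximizer. For a neighbour $v$ of $u$, any active edge $vv'$ has $y_{v'}=1-y_v=y_u$, so $v'=u$. An optimal cover $x$ must then give weight at least $1$ to every edge at $u$, so $x(u)\ge2$. Now (2) forces $y_u=0$, and hence $y=0$, which is impossible. So there are two maximizers, and both are free. ∎

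**Proof of Lemma 4.3.** Give a temporal edge with timestamp $t$ two *stamps*: a plain stamp $(t,1)$ and a shifted stamp $(t-\delta,0)$. The key of a stamp is its rank in the lexicographic order of all $2m$ stamps. The *window* of a stamp $(t',\cdot)$ is $\lfloor t'/\delta\rfloor$. If tied timestamps are ordered by a fixed rule, append the rank under that rule as a third coordinate.

*Claim.* Temporal edges with timestamps $t_1,\dots,t_\ell$ satisfy $t_1<\dots<t_\ell\le t_1+\delta$ if and only if the following holds for some $j\in\{1,\dots,\ell\}$: the shifted stamps of edges $j+1,\dots,\ell$, followed by the plain stamps of edges $1,\dots,j$, lie in one window and increase. Moreover, $j$ is unique.

Let $\beta=\lfloor t_1/\delta\rfloor$. The stamps lie in one window exactly when $\lfloor t_i/\delta\rfloor$ equals $\beta$ for $i\le j$ and $\beta+1$ for $i>j$. This condition determines $j$. It implies $t_j<t_{j+1}$ if $j<\ell$, and $t_\ell-t_1<\delta$ if $j=\ell$. It also holds for some $j$ whenever $t_1<\dots<t_\ell\le t_1+\delta$.

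The stamps increase exactly when $t_1<\dots<t_j$, $t_{j+1}<\dots<t_\ell$, and, if $j<\ell$, $(t_\ell-\delta,0)<(t_1,1)$. The last inequality says that $t_\ell\le t_1+\delta$. This proves the claim.

(a) Identify the nodes of $M$ with $V_H$. For each $j$, build a chain instance whose positions are the edges of $M$ in the order $j+1,\dots,\ell,1,\dots,j$.

Consider the $i$-th edge $(u,v)$ of $M$ and a temporal edge $(z,z',t)$. Take its shifted stamp if $i>j$ and its plain stamp otherwise, and let $\beta$ and $\kappa$ be the window and key of that stamp. Add the record
$$\big(\{(u,z,\beta),(v,z',\beta)\},\ \kappa\big)$$
at the position of this motif edge. The element $(u,z,\beta)$ belongs to $V_u$ and has label $z$.

Since $H$ is connected, all elements of a solution have the same window. By the claim, the solutions with distinct labels, over all $j$, correspond bijectively to the $\delta$-instances of $M$.

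(b) By [4], one can construct in time $\tilde O(m)$ a family of $O(\log m)$ maps $\chi:V\to V_H$ such that every $k$-subset of $V$ is mapped bijectively by some member. Close this family under permutations of $V_H$.

Take each instance from (a), each $\chi$, and each bijection between the sets $X_1,\dots,X_\ell$ and the positions. Keep only the elements $(u,z,\beta)$ with $\chi(z)=u$. Keep only the records on such elements whose temporal edge lies in the set assigned to their position.

A surviving solution has distinct labels and witnesses the test. Conversely, every witness survives for some choice. ∎

**Proof of Lemma 4.4.** Nonnegativity follows from $\nu_v\ge0$ and $\lambda_{uv}\le1-\nu_u$. If $uv\in E_H$ and $u$ precedes $v$, then $y^\pi_u\le\nu_u$ and $y^\pi_v\le1-\nu_u-\lambda_{uv}$. This gives (3).

List the placements by backtracking in the order $\pi$. The candidates for $v$ are either all of $V_v$ or the neighbours of an element already placed, according to which term attains the minimum defining $y_v^\pi$. There are at most $2N^{y_v^\pi}$ candidates. Each is checked against the other earlier neighbours in time $O(\log N)$. Multiplying these bounds over $v\in U$ proves the lemma. ∎

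**Proof of Lemma 4.6.** If $y^\pi(V_H)\le\rho-\gamma$ for some $\pi$, then `Scan` suffices. We may therefore assume that
$$y^\pi(V_H)\ge\rho-\gamma\quad\text{for every }\pi.\tag{7}$$

*Active edges.* Let $uv$ be active. Apply (2) with an optimal cover that has $x_{uv}\ge1/2$, which exists by (F1). Together with (7), this gives
$$y^\pi_u+y^\pi_v\ge1-2\gamma\quad\text{for every }\pi.\tag{8}$$
Comparing (8) with (3), and applying (8) to an ordering with $v$ last, we get
$$\lambda_{uv}\le2\gamma,\qquad g(v)\ge1-\nu_u-2\gamma.\tag{9}$$

*The least value of $\nu$.* Let $o$ be a node that minimizes $\nu_o$, and put $\mu=\nu_o$. Choose an ordering that starts at $o$ and in which every later node has an earlier neighbour. Then
$$y^\pi(V_H)\le\mu+(k-1)(1-\mu)=\tfrac k2-(k-2)\big(\mu-\tfrac12\big).\tag{10}$$
Since $\rho\ge k/2$ and $k\ge3$, assumption (7) gives $\mu\le\frac12+\gamma$.

*Good nodes.* Call $v$ *good* if an active edge joins it to a node $u$ with $\nu_u\le\mu+2\gamma$. By (9), a good node has $g(v)\ge1-\mu-4\gamma$. By (4), every edge $vw$ then has $\lambda_{vw}\le1-\nu_w-g(v)\le4\gamma$. So every good node satisfies
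$$g(v)\ge\tfrac12-5\gamma,\qquad\lambda(v)\le4\gamma .$$

Either of the following configurations finishes the proof.

(i) *Two distinct non-adjacent good nodes.* `Split` on these two nodes has exponent at most
$$\rho-\tfrac12+5\gamma+4\ell\gamma\le\rho-\gamma.$$

(ii) *A triangle of good nodes.* Here $\ell\ge3$, and `Triangle` has exponent at most
$$\rho-\tfrac32+15\gamma+1.41(1+4\ell\gamma)=\rho-0.09+(15+5.64\ell)\gamma .$$
This is at most $\rho-\gamma$, because $(16+5.64\ell)\gamma\le11\ell\gamma\le0.088$.

Now let $op$ be an active edge. The node $p$ is good, and (9) gives $g(p)\ge1-\mu-2\gamma\ge\frac12-3\gamma$. By (4),
$$\nu_w\le\mu+2\gamma\quad\text{for every neighbour $w$ of $p$.}\tag{11}$$

*Case 1: $p$ is not a leaf.* We claim that some neighbour $w$ of $p$ has an active edge $wp'$ with $p'\neq p$. Otherwise an optimal cover $x$ gives weight at least $1$ to every edge at $p$, so $x(p)\ge2$. Then (2) and (7) give $g(p)\le y^\pi_p\le\gamma$, which contradicts $g(p)\ge\frac12-3\gamma$.

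By (11), $p'$ is good. If $p$ and $p'$ are not adjacent, we have (i). If they are adjacent, then (11) also applies to $p'$, so $w$ is good. The nodes $p,w,p'$ then give (ii).

*Case 2: $p$ is a leaf.* Now $\gamma=1/(125\ell^2)$. The only neighbour of $p$ is $o$, and $\lambda(p)\le2\gamma$ by (9). Choose a free node $f\ne p$.

Suppose first that $f=o$. Since $k\ge3$, the node $o$ has another neighbour $p'$. The edge $op'$ is active, so $p'$ is good, and $p,p'$ give (i).

Suppose next that $f\ne o$. Then $f$ is not adjacent to $p$, and $\lambda(f)\le2\gamma$ by (9). If $g(f)\ge(2\ell+1)\gamma$, then `Split`$(\{p\},\{f\})$ has exponent at most
$$\max\big\{\rho-(2\ell+1)\gamma+2\ell\gamma,\ \ \rho-\tfrac12+3\gamma+2\ell\gamma\big\}\le\rho-\gamma .$$

It remains to treat $g(f)<(2\ell+1)\gamma$. Let $w$ be a neighbour of $f$, and put $B=\{f,w\}$. The edge $fw$ is active, so (9) gives $1-\nu_w<(2\ell+3)\gamma$. Every edge $e$ at $w$ has $\lambda_e\le1-\nu_w$, and therefore $\lambda(B)\le(2\ell+3)\gamma$. By (8), $g(B)\ge1-2\gamma$.

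We have $w\ne o$ because $\nu_w>\frac12+\gamma\ge\mu$, and $w\ne p$ because $f\ne o$. So $B$ contains neither $p$ nor its neighbour, and `Split`$(\{p\},B)$ applies. Its exponent is at most
$$\max\big\{\rho-1+2\gamma+2\ell\gamma,\ \ \rho-\tfrac12+3\gamma+\ell(2\ell+3)\gamma\big\}.$$
This is at most $\rho-\gamma$, because $(2\ell^2+3\ell+4)\gamma\le\frac12$. ∎

**Proof of Theorem 4.7.** By Lemma 4.3(b), a test reduces in time $\tilde O(m)$ to $\tilde O(1)$ uniform instances. By Lemmas 4.5 and 4.6, each is decided without error in time $\tilde O(m^{\rho-\gamma})$.

Theorem 4.1 bounds the number of tests for each motif. Its additional time and all preprocessing are absorbed, since $\rho-\gamma\ge1$. Each estimate fails with probability at most $\eta/|\mathcal M(H,\ell)|$, and a union bound completes the proof. ∎

**Proof of Theorem 4.8.** By Lemma 4.3(a), it suffices to find, in a uniform instance, the number of solutions for each placement of $V_H$. We then sum over the placements with distinct labels.

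*Counting by matrix products.* Fix a total order on the records: by increasing key, then by decreasing position, then arbitrarily. Give a record of position $i$ the matrix $I+E_{i-1,i}$, where $E_{i-1,i}$ is a matrix unit with indices in $\{0,\dots,\ell\}$.

Multiply, in this order, the matrices of all records on a placement $\phi$. Entry $(0,\ell)$ of the product counts the subsequences of records with positions $1,\dots,\ell$. By the tie rule, their keys increase strictly. So this entry is the number of solutions with placement $\phi$. All entries of all partial products have $O(\log N)$ bits.

*Sharing the products.* Order the edges of $H$ as $h_1,\dots,h_q$ with $\lambda_{h_1}\ge\dots\ge\lambda_{h_q}$, and let $U_j=h_1\cup\dots\cup h_j$. Choose an ordering $\pi$ of which every $U_j$ is a prefix, and put $y=y^\pi$.

For each placement $\phi$ of $U_j$ we build a structure $D_j(\phi)$. Given an interval of the record order, it returns the ordered product of the records on $\phi(h_1),\dots,\phi(h_j)$ that lie in the interval. The structure $D_0$ always returns $I$.

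The structure $D_j(\phi)$ keeps a pointer to the structure $D_{j-1}$ of the restriction of $\phi$. The $r<2N^{\lambda_{h_j}}$ records on $\phi(h_j)$ cut the record order into $r+1$ gaps. We query $D_{j-1}$ on each gap. We then store the $2r+1$ matrices of the gaps and the records, in order, in a balanced tree of partial products.

A query to $D_j(\phi)$ needs $O(\log N)$ multiplications in this tree, and at most two queries to $D_{j-1}$ for partly covered gaps. Since $j\le q$ is constant, a query takes time $O(\log N)$. Building $D_j(\phi)$ therefore takes time $\tilde O(N^{\lambda_{h_j}})$. One query to $D_q(\phi)$ gives the count for $\phi$.

*Total cost.* By Lemma 4.4, level $j$ costs $\tilde O(N^{y(U_j)+\lambda_{h_j}})$. Let $u$ maximize $y_u$ over $U_j$, and choose $i\le j$ with $h_i=uv$ for some $v$. By (3),
$$y_v+\lambda_{h_j}\le y_v+\lambda_{h_i}\le1-y_u .$$

Set $y$ to zero outside $U_j$, and increase $y_v$ by $\lambda_{h_j}$. Every neighbour of $v$ has value at most $y_u$, so the result is still a packing. Its total weight is $y(U_j)+\lambda_{h_j}$, which is therefore at most $\rho$. ∎

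**Proof of Proposition 5.1.** Let $r$ be a large integer. Replace each node $w\notin\{u,v\}$ of $H$ by $\lceil r^{y_w}\rceil$ copies, and replace each edge by a complete bipartite graph. Put $r$ temporal edges on $uv$ and one on every other static edge. Since $y$ is a packing, $m=\Theta(r)$. Since $k\ge3$, we have $\alpha=1$.

odeN samples a static edge with probability proportional to its number of temporal edges, so it picks $uv$ with probability $\Omega(1)$. At least $r^{y(V_H\setminus\{u,v\})}$ copies of $H$ contain $uv$. For each of them, odeN collects at least $r$ temporal edges before it applies any pruning. This proves the bound.

For an optimal packing, the exponent is $\rho+(1-y_u-y_v)\ge\rho$. If $uv$ is not active, then by (F2) some optimal packing has $y_u+y_v<1$. The same then holds at some optimal vertex of the packing polytope, where (F1) gives $y_u+y_v\le1/2$. ∎

For the table in Section 5, use the following choices. In the triangle, put weight $1$ on the node opposite $uv$. In the square, take any optimal packing. In the paw, let $uv$ be a triangle edge at the node of degree three, and put weight $1$ on each of the other two nodes.

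**Proof of Proposition 5.2.** It suffices to decide every uniform instance in time $\tilde O(N^{\rho-\gamma})$ for the stated $\gamma$.

*Triangle.* If some $\lambda_e\ge2\gamma$, then summing (3) over the three edges gives $y^\pi(V_H)\le\frac32-\gamma$, and `Scan` suffices.

Otherwise use `Triangle`, with $Z=\emptyset$. A side has at most $\ell-2$ non-dummy positions. So an item is determined by one record and at most $\ell-3$ further records on the same pair. The items can be generated in time $\tilde O(N^{1+2\gamma(\ell-3)})$, and the total exponent is
$$1.41\,\big(1+2\gamma(\ell-3)\big)=\tfrac32-\gamma .$$

*Square.* If some $\lambda_e\ge\gamma$, then summing (3) over $e$ and the opposite edge gives $y^\pi(V_H)\le2-\gamma$. Let $\mu=\min_v\nu_v$. If $\mu\ge(1+\gamma)/2$, then (10) gives an ordering with $y^\pi(V_H)\le3-2\mu\le2-\gamma$. In both cases `Scan` suffices.

Otherwise write the cycle as $v_1v_2v_3v_4$ with $\nu_{v_2}=\mu$, and use `Split`$(\{v_1\},\{v_3\})$. At most $\ell-2$ non-dummy positions are assigned to $v_1$. Generate its items by choosing an element of $V_{v_2}$, then a record for one fixed position on $v_1v_4$, and then at most $\ell-3$ further records on the two pairs now determined. The exponent of this step is at most
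$$\mu+1+(\ell-3)\gamma\ \le\ \tfrac32+\big(\ell-\tfrac52\big)\gamma\ =\ 2-\gamma .$$
The items of $v_3$ are symmetric, and the matching step of B.3 adds only logarithmic factors. ∎
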